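# A Short Proof of the Optimality of Lower Bound Penalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of *Offline Reinforcement Learning through Trajectory Clustering and Lower Bound Penalisation*. The theorem states that a penalised Bellman operator converges to a unique fixed point, and that an optimal in-distribution policy is greedy for that fixed point. We write the fixed point down and check it by substitution. The two inequalities needed for the check both come from one comparison lemma with a three-line proof. The argument uses no induction and treats any number of behaviour policies at once. Apart from the definitions and elementary identities of value functions, it relies only on the contraction mapping theorem.

## 1 Introduction

Offline reinforcement learning (RL) methods often guard against extrapolation error by lowering the values of out-of-distribution (OOD) actions (Kumar et al., 2020; Lyu et al., 2022; Mao et al., 2023). Anonymous (n.d.), henceforth *the source paper*, keeps the Bellman backup on in-distribution (ID) actions and assigns each OOD action a target built from the values of the behaviour policies. Its main result, Theorem 3, says that an optimal ID policy is greedy for the resulting fixed point. Its Theorem 2 is the case of one behaviour policy.

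We reprove this result under the same hypotheses. Three things make the proof shorter.

- **A single comparison lemma.** Two policies can be compared by exhibiting one suitable action at each state. These actions need not form a policy.
- **No merging of behaviour policies.** Each behaviour policy is compared directly with the optimal ID policy.
- **An explicit fixed point.** One substitution replaces the analysis of a sequence of iterates.

## 2 Background

**Notation** Symbols are collected in Appendix A.

**Markov Decision Process** The state space $\mathcal S$ and action space $\mathcal A$ are Borel subsets of Euclidean spaces. The transition kernel $P$, the reward kernel $R$ and all policies are Borel, and policies are stationary. Rewards lie in $[r_{\min},r_{\max}]$. The discount factor satisfies $0\le\gamma<1$, as the definition of the target in (3) requires.

**Value Functions** For a bounded function $u$ on $\mathcal S$, define the one-step backup

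$$(Hu)(s,a)=\mathbb E_{s'\sim P(s,a),\,r\sim R(s,a,s')}[r]+\gamma\,\mathbb E_{s'\sim P(s,a)}[u(s')].$$

Taking expectations in $u\le v+\sup(u-v)$ gives

$$(Hu)(s,a)-(Hv)(s,a)\le\gamma\sup(u-v). \tag{1}$$

The value $V^\pi$ of a policy $\pi$ is its expected discounted return. Its action-value function satisfies

$$Q^\pi=HV^\pi,\qquad V^\pi(s)=\mathbb E_{a\sim\pi(s)}[Q^\pi(s,a)]. \tag{2}$$

In particular, $V^\pi(s)=Q^\pi(s,\pi(s))$ when $\pi$ is deterministic. Both functions take values between $v_{\min}=r_{\min}/(1-\gamma)$ and $r_{\max}/(1-\gamma)$. The Bellman optimality operator is $\mathcal T^*Q=H(MQ)$, where $(MQ)(s)=\sup_{a\in\mathcal A}Q(s,a)$.

The theorem allows arbitrary bounded initial functions, so $MQ$ need not be measurable. We therefore read $\mathbb E[u]$ as the outer expectation $\inf\{\mathbb E[w]: w\succeq u,\ w\text{ bounded Borel}\}$, as in Bertsekas & Shreve (1978). It is the ordinary expectation whenever that exists. It is monotone and commutes with adding constants, so (1) holds for all bounded $u$ and $v$.

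**Offline Reinforcement Learning** We are given a finite set $\mathcal B$ of behaviour policies, whose action distributions have finite first moments. Each state $s$ has a nonempty set $\mathcal V(s)\subseteq\mathcal B$ of valid behaviour policies and a set $\mathrm{OOD}(s)\subseteq\mathcal A$. The source paper builds $\mathrm{OOD}(s)$ from highest density regions, but here it may be arbitrary. Actions outside $\mathrm{OOD}(s)$ are ID at $s$.

An *ID policy* is a deterministic policy whose action is ID at every state. An ID policy $\pi$ is *optimal* if $V^\pi\succeq V^\sigma$ for every ID policy $\sigma$.

## 3 Motivation

The supremum in $\mathcal T^*$ ranges over all actions, so a large OOD target could raise the values of ID actions. Each target is bounded by the value of a behaviour policy. The task is therefore to show that an optimal ID policy is at least as good as every behaviour policy. Optimality alone does not give this, because behaviour policies can take OOD actions.

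The source paper improves each behaviour policy to an ID policy, merges the improved policies state by state, and then appeals to optimality. It identifies the greedy action by two further inductions along a sequence of iterates.

We use optimality first, to show that no ID action has positive advantage under the optimal ID policy. By hypothesis, each behaviour policy has an ID action of nonnegative advantage at every state. These opposite signs at a common action already order the two value functions. Table 1 records what this removes.

Table 1: The two proofs of the main theorem. Result numbers in the middle column refer to the source paper.

| | Source paper | This paper |
|---|---|---|
| Auxiliary results besides boundedness and contraction | Lemma 9, Theorem 10, Lemma 12 | Lemma 1 |
| Auxiliary sequences of functions | 3 | 0 |
| Inductions followed by a limit | 4 | 0 |
| Constructions of auxiliary policies | 4 | 1 |
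| Hypothesised actions must be assembled into policies | Yes | No |

## 4 Proposed Proof

Section 4.1 states the comparison lemma. Section 4.2 defines the penalised operator and states the theorem.

### 4.1 Comparing Two Policies

**Lemma 1.** *Let $\mu$ and $\nu$ be policies. Suppose that at every state $s$ there is an action $a$ with*

$$Q^\mu(s,a)\ge V^\mu(s)\qquad\text{and}\qquad Q^\nu(s,a)\le V^\nu(s).$$

*Then $V^\nu\succeq V^\mu$.*

*Proof.* See Appendix B. □

### 4.2 Lower Bound Penalisation

Fix constants $K_V,K_P>0$. For one behaviour policy $\beta$, the source paper's target is

$$Q^{\mathrm{LB}}_\beta(s,a)=\max\Big\{V^\beta(s)-(r_{\max}-r_{\min})-\gamma K_VK_P\,\mathbb E_{a'\sim\beta(s)}\|a-a'\|,\ \ v_{\min}\Big\}. \tag{3}$$

Neither entry of the maximum exceeds $V^\beta(s)$, so

$$v_{\min}\le Q^{\mathrm{LB}}_\beta(s,a)\le V^\beta(s). \tag{4}$$

For several behaviour policies, put $Q^{\mathrm{LB}}_{\mathcal B}(s,a)=\max_{\beta\in\mathcal V(s)}Q^{\mathrm{LB}}_\beta(s,a)$. The penalised operator is

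$$(\mathcal T^*_{\mathcal B}Q)(s,a)=\begin{cases}Q^{\mathrm{LB}}_{\mathcal B}(s,a)&\text{if }a\in\mathrm{OOD}(s),\\ (\mathcal T^*Q)(s,a)&\text{otherwise.}\end{cases}$$

**Theorem 2** (Theorem 3 of the source paper, with the fixed point made explicit)**.**

*(i) The operator $\mathcal T^*_{\mathcal B}$ has exactly one bounded fixed point $Q^*_{\mathcal B}$. Its iterates from any bounded function converge uniformly to $Q^*_{\mathcal B}$.*

*(ii) Assume that for every $\beta\in\mathcal B$ and $s\in\mathcal S$ there is an action $a^\beta_s\notin\mathrm{OOD}(s)$ with*

$$Q^\beta(s,a^\beta_s)\ge\mathbb E_{a\sim\beta(s)}[Q^\beta(s,a)]=V^\beta(s). \tag{5}$$

*If $\pi$ is an optimal ID policy, then*

$$Q^*_{\mathcal B}(s,a)=\begin{cases}Q^{\mathrm{LB}}_{\mathcal B}(s,a)&\text{if }a\in\mathrm{OOD}(s),\\ Q^\pi(s,a)&\text{otherwise,}\end{cases} \tag{6}$$

*and for every state $s$,*

$$Q^*_{\mathcal B}(s,\pi(s))=\max_{a\in\mathcal A}Q^*_{\mathcal B}(s,a)=V^\pi(s). \tag{7}$$

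*Proof.* See Appendix B. □

Taking $\mathcal B=\{\beta\}$ gives the source paper's theorem for homogeneous datasets.

The source paper writes its conclusion as $\pi(s)=\arg\max_aQ^*_{\mathcal B}(s,a)$ and proves it in the sense of the first equality in (7). The maximiser need not be unique, since all actions tie when rewards are constant. The following supplement, which the main proof does not use, shows that no value is lost however ties are broken.

**Corollary 3.** *In the setting of Theorem 2(ii), let $g$ be a deterministic policy such that $g(s)$ maximises $Q^*_{\mathcal B}(s,\cdot)$ for every $s$. Then $V^g\succeq V^\pi$, and $g(s)$ is ID whenever $V^\pi(s)>v_{\min}$.*

*Proof.* See Appendix B. □

## 5 Conclusion

The optimality of lower bound penalisation rests on two inequalities. The value of an optimal ID policy bounds its own action-values at ID actions, and it bounds the penalisation targets. One comparison lemma gives both, and together they determine the fixed point.

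## References

Anonymous. Offline reinforcement learning through trajectory clustering and lower bound penalisation. Manuscript under double-blind review, n.d.

Dimitri P. Bertsekas and Steven E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

David Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36(1):226–235, 1965.

Eric V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9(2):165–177, 1967.

Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Aviral Kumar, Aurick Zhou, George Tucker, and Sergey Levine. Conservative Q-learning for offline reinforcement learning. In *Advances in Neural Information Processing Systems 33*, 2020.

Wenhui Liu, Zhijian Wu, Jingchao Wang, Dingjiang Huang, and Shuigeng Zhou. Imagination-limited Q-learning for offline reinforcement learning. arXiv:2505.12211, 2025.

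Jiafei Lyu, Xiaoteng Ma, Xiu Li, and Zongqing Lu. Mildly conservative Q-learning for offline reinforcement learning. In *Advances in Neural Information Processing Systems 35*, 2022.

Yixiu Mao, Hongchang Zhang, Chen Chen, Yi Xu, and Xiangyang Ji. Supported value regularization for offline reinforcement learning. In *Advances in Neural Information Processing Systems 36*, 2023.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

## A Notations

- $f\succeq g$: the inequality $f\ge g$ holds at every point
- $L^\infty(X)$: the Banach space of all bounded real functions on $X$, with $\|f\|_\infty=\sup|f|$
- $H$: the one-step backup of Section 2
- $M$: the supremum over all actions
- $v_{\min}$: the number $r_{\min}/(1-\gamma)$

## B Proofs

We use Banach's contraction mapping theorem: a self-map of a nonempty complete metric space with Lipschitz constant below $1$ has exactly one fixed point, and its iterates from any starting point converge to that fixed point.

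**Proof of Lemma 1.** Let $\delta=\sup(V^\mu-V^\nu)$, which is finite. For any state $s$ and the action $a$ given by the hypothesis, (1) and (2) yield

$$V^\mu(s)-V^\nu(s)\le Q^\mu(s,a)-Q^\nu(s,a)\le\gamma\delta.$$

Hence $\delta\le\gamma\delta$, so $\delta\le0$. □

**Proof of Theorem 2.** (i) By (4) and the bounds on rewards, $\mathcal T^*_{\mathcal B}$ maps $L^\infty(\mathcal S\times\mathcal A)$ into itself. The difference $\mathcal T^*_{\mathcal B}Q_1-\mathcal T^*_{\mathcal B}Q_2$ vanishes at OOD actions. At ID actions, (1) bounds it above by

$$\gamma\sup(MQ_1-MQ_2)\le\gamma\|Q_1-Q_2\|_\infty.$$

Exchanging $Q_1$ and $Q_2$ shows that $\mathcal T^*_{\mathcal B}$ is a $\gamma$-contraction, and Banach's theorem applies.

(ii) *Step 1: $Q^\pi(s,a)\le V^\pi(s)$ whenever $a$ is ID at $s$.*

Suppose that $Q^\pi(s_0,a_0)>V^\pi(s_0)$ with $a_0$ ID at $s_0$. Let $\sigma$ be the ID policy that plays $a_0$ at $s_0$ and agrees with $\pi$ elsewhere. At every state $s$, the action $a=\sigma(s)$ satisfies $Q^\pi(s,a)\ge V^\pi(s)$ and $Q^\sigma(s,a)=V^\sigma(s)$. Lemma 1 gives $V^\sigma\succeq V^\pi$, so $V^\sigma=V^\pi$ by optimality. Then (2) gives

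$$Q^\pi(s_0,a_0)=Q^\sigma(s_0,a_0)=V^\sigma(s_0)=V^\pi(s_0),$$

a contradiction.

*Step 2: $Q^{\mathrm{LB}}_{\mathcal B}(s,a)\le V^\pi(s)$ for all $s$ and $a$.*

Fix $\beta\in\mathcal B$. At every state $s$, we have $Q^\beta(s,a^\beta_s)\ge V^\beta(s)$ by (5) and $Q^\pi(s,a^\beta_s)\le V^\pi(s)$ by Step 1. Lemma 1 gives $V^\pi\succeq V^\beta$. Since $\beta$ was arbitrary, the claim follows from (4).

*Step 3: substitution.*

Let $\bar Q$ be the bounded function on the right of (6). Steps 1 and 2 give $\bar Q(s,a)\le V^\pi(s)$ for every action, with equality at the ID action $\pi(s)$. Thus $M\bar Q=V^\pi$, and

$$\mathcal T^*\bar Q=HV^\pi=Q^\pi.$$

Hence $\mathcal T^*_{\mathcal B}\bar Q=\bar Q$. Uniqueness in (i) gives $\bar Q=Q^*_{\mathcal B}$, which proves (6) and (7). □

**Proof of Corollary 3.** By (7), $Q^*_{\mathcal B}(s,g(s))=V^\pi(s)$ at every state.

Suppose first that $V^\pi(s)>v_{\min}$, which forces $r_{\max}>r_{\min}$. Step 2 showed that $V^\beta(s)\le V^\pi(s)$ for every $\beta$, so both entries of the maximum in (3) are strictly below $V^\pi(s)$. Since $\mathcal B$ is finite, $Q^{\mathrm{LB}}_{\mathcal B}(s,g(s))<V^\pi(s)$. By (6), $g(s)$ is therefore ID and $Q^\pi(s,g(s))=V^\pi(s)$.

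If instead $V^\pi(s)=v_{\min}$, then $Q^\pi(s,g(s))\ge V^\pi(s)$ holds automatically.

In both cases $Q^g(s,g(s))=V^g(s)$, so Lemma 1 with the action $g(s)$ gives $V^g\succeq V^\pi$. □

## C Related Work

**Lower bound penalisation** The operator and the theorem are due to Anonymous (n.d.), whose proof is the only earlier one we know. We retain three of its ingredients. The contraction argument is the standard one used in its Theorem 8. Our policy $\sigma$ is the policy $\pi^\dagger$ in the proof of its Theorem 10. Our function $\bar Q$ is the initial term $Q_0$ of the sequence studied in that proof. What we add is the direct comparison in Step 2 and the observation in Step 3 that this sequence is constant.

**Value regularisation** Related guarantees have been given for tabular problems. Mao et al. (2023) show that their policy evaluation operator is a contraction whose fixed point is unbiased on supported actions. Their target is the constant $v_{\min}$, for which Step 2 is immediate. Lyu et al. (2022) set the target just below the largest current ID value, so the analogous inequality is built into their operator. Liu et al. (2025) cap a model-based target at that value, up to an offset. None of these results covers the target (3).

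**Dynamic programming** The techniques used here are classical. Inequality (1) expresses the monotonicity and discounting properties used by Blackwell (1965); see also Denardo (1967). Lemma 1 is a variant of the standard comparison of subsolutions and supersolutions of a Bellman equation (Puterman, 1994, Section 6.2). For deterministic $\nu$ and $a=\nu(s)$, it is the policy improvement theorem of Howard (1960). Step 1 is the usual single-state deviation argument for the optimality equation. We assume none of these results. Leaving the action free in Lemma 1 lets it serve both steps, and removes any need to choose $a^\beta_s$ measurably in $s$.

## D Limitations

As in the source paper, part (ii) of the theorem assumes that an optimal ID policy exists, and it concerns the exact operator rather than its neural approximation. The source paper separately shows, under Lipschitz assumptions, that (3) bounds the optimal action-values from below. Neither that proposition nor its assumptions enter the proof of the main theorem, and we have not reproved it.
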